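# Near-Optimal Zero-Forcing Mechanisms for Privacy-Preserving Filtering of Many Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-forcing equalization mechanism approximates a given filter under differential privacy by pre-filtering the input event streams, adding Gaussian noise, and post-filtering. For filters with $m$ inputs, Le Ny determined the best diagonal pre-filter and proved a lower bound for general pre-filters, which leaves a gap of up to a factor $m$ in mean squared error. For filters with $p$ outputs and entries of order at most $n$, we construct an explicit non-diagonal pre-filter whose error is within a factor $p\cdot\mathrm{poly}(n)$ of the optimum, for any number of inputs and any stable pole locations. We also determine how much the diagonal design can lose. For columns of order at most $n$, with $2\le n\le m$, the worst-case factor is $\Theta(n\ln^2(2m/n))$, so it is unbounded even for second-order sections. The analysis combines an exact dual expression for the optimal error with Carleson's theorem on partial Fourier integrals.

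## I. Introduction

Monitoring systems for buildings or road networks often turn the readings of a large number of sensors into a few real-time statistics. Differential privacy [3] limits what these statistics reveal about one person, at the cost of added noise. Since a person may trigger many sensors, each at a different time, the amount of noise required depends on how the responses to these events can overlap.

For a single stream, the optimal zero-forcing equalization (ZFE) mechanism is obtained from one spectral factorization [4], and a related construction is nearly optimal for offline convolutions [5]. Le Ny [1] extended this design to multi-input multi-output (MIMO) filters; see also [2]. He optimized over diagonal pre-filters, which process each sensor separately, and bounded the error of all other pre-filters from below by means of a nuclear norm. These bounds can differ by a factor $m$, even for a static filter with one output. They do not tell us when sensors should be combined before adding noise, or how to combine them.

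ZFE mechanisms are stationary versions of the factorization mechanisms studied in [6]. In finite dimensions, exact dual characterizations of the best factorization were given by Choquette-Choo et al. [7] for multiple participations and by Nikolov and Tang [8] for arbitrary bounded domains. In the present model, these convex programs have one constraint for each pattern of signs and event times, and evaluating the sensitivity is NP-hard already for static filters [7]. Grothendieck's inequality handles the static case up to a constant [8], but it does not address the choice of event times. Pre-filters have also been optimized numerically when a statistical model of the inputs is known [9], [10]. We are not aware of an earlier explicit design for the problem of [1] whose approximation factor is independent of both $m$ and the pole locations.

The paper is organized as follows. Section II states the problem. Section III gives an exact expression for the optimal error, which is a stationary counterpart of the duality in [7], [8]. The main contributions come next. Section IV bounds the sensitivity of a rational filter relative to an explicit noise spectrum. Section V shows that the resulting mechanism is optimal up to a factor $p\cdot\mathrm{poly}(n)$. Section VI finds the worst-case loss of the diagonal design, up to absolute constants, for all $m$ and all $n\ge2$. Optimality always refers to linear time-invariant (LTI) factorizations with Gaussian noise, a class that contains all ZFE mechanisms.

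**Notation.** Let $j=\sqrt{-1}$, $[m]=\{1,\dots,m\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $|\cdot|$ for the Euclidean norm or the Lebesgue measure, $\langle g\rangle=\frac1{2\pi}\int_{\mathbb T}g$, and $\|g\|_2^2=\langle\operatorname{Tr}g^*g\rangle$. A signal or filter with coefficients $f_t$ is identified with $f(w)=\sum_tf_te^{jtw}$, so that $\zeta=e^{jw}$ is the unit delay, and $f'=df/dw$. For a scalar integrable function, $s(f)=\sup_t|f_t|$ is the peak of its coefficients.

Filters have real coefficients, i.e., they are *conjugate symmetric*: $f(-\omega)=\overline{f(\omega)}$. *Stable* means causal with bounded frequency response. A scalar or column filter has *order at most $n$*, where $n\ge1$, if it can be written with numerators and a common denominator of degree at most $n$ in $\zeta$. Finally, $a\lesssim b$ means $a\le Cb$, and $a\lesssim_nb$ means $a\le Cn^Cb$, where $C$ is an absolute constant.

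## II. Problem Statement

### A. Scenario and Differential Privacy

We wish to publish an approximation of $Fu$, where $F=[F_1,\dots,F_m]$ is a nonzero stable filter with $m$ inputs and $p$ outputs. As in [1], two inputs are adjacent if, for each $i$, their $i$th components differ at no more than one time, and by at most $k_i$. After multiplying $F_i$ by $k_i$, we may take $k_i=1$. Up to a common delay, the differences of adjacent inputs then form the set
$$\mathcal V=\{v(\omega)=(\alpha_ie^{jt_i\omega})_{i\in[m]}:\ \alpha_i\in[-1,1],\ t_i\in\mathbb Z\}.$$
The sensitivity of a filter $G$ is $\Delta(G)=\sup_{v\in\mathcal V}\|Gv\|_2$. Adding white Gaussian noise of standard deviation $\kappa\Delta(G)$ to each component of $Gu$ ensures $(\epsilon,\delta)$-differential privacy, for a constant $\kappa$ that depends only on $\epsilon$ and $\delta$ [1, Theorem 1].

### B. Zero-Forcing Mechanisms

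If $F=HG$, passing the perturbed signal through $H$ gives a private approximation of $Fu$ with mean squared error (MSE) $\kappa^2\Delta(G)^2\|H\|_2^2$. Our benchmark is
$$e^{opt}=\kappa^2\gamma(F)^2,\qquad\gamma(F)=\inf_{F=HG}\Delta(G)\|H\|_2 .$$
Here $G$ and $H$ range over all filters with square-integrable frequency responses, causal or not, and with any inner dimension. A pre-filter $G$ is *admissible* if it is $m\times m$ and both $G$ and $G^{-1}$ are stable. The MSE obtained with $H=FG^{-1}$ is then denoted $e^{ZFE}(G)$.

By [1, Theorem 7], the infimum of the MSE over diagonal pre-filters is
$$e^{diag}=\kappa^2D(F)^2,\qquad D(F)=\sum_i\langle|F_i|\rangle .$$
By [1, Theorem 8], every admissible $G$ satisfies
$$e^{ZFE}(G)\ge\kappa^2\langle\|F\|_*\rangle^2,\tag{1}$$
where $\|\cdot\|_*$ is the nuclear norm. We have $D(F)^2\le m\langle\|F\|_*\rangle^2$, with equality for identical columns.

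### C. Tools from Harmonic Analysis

For $r>0$, let $\varphi_r(x)=r/(x^2+r^2)$ and $P_r(x)=\sum_{k\in\mathbb Z}\varphi_r(x+2\pi k)$, so that $\langle P_r\rangle=1/2$. Set $P_0=0$. For $0<r<R\le1$, let $K_{r,R}(x)=x^{-1}\mathbf 1\{r<|x|\le R\}$, viewed on $\mathbb R$ or on $\mathbb T$. We use the following classical facts.

*1) Carleson's theorem* [11], [12, Ch. 6]. For a Schwartz function $\xi$ on $\mathbb R$, the function
$$\mathcal S\xi(x)=\sup_{\tau_0}\Big|\int_{\tau_0}^\infty\xi(\tau)e^{jx\tau}d\tau\Big|$$
satisfies $\|\mathcal S\xi\|_{L^2(\mathbb R)}\lesssim\|\xi\|_{L^2(\mathbb R)}$. Moreover, the operator
$$\mathcal C\xi(x)=\sup_{t\in\mathbb Z,\,r,R}\Big|\int_{\mathbb T}K_{r,R}(\omega-x)e^{jt\omega}\xi(\omega)d\omega\Big|+\sup_r\int_{\mathbb T}P_r(\omega-x)|\xi(\omega)|d\omega$$
is bounded on $L^2(\mathbb T)$. Its first term is the maximally truncated Carleson operator, whose boundedness follows from that of $\mathcal S$ by Cotlar's inequality, after restricting $\xi$ to three periods. Its second term is controlled by the Hardy–Littlewood maximal function.

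*2) The maximal theorem in $H^1$* [13, Ch. II]. If $g$ is bounded, analytic and $2\pi$-periodic in the upper half-plane, then $g^\#(\omega)=\sup_{y>0,\,|x|\le y}|g(\omega+x+jy)|$ satisfies $\langle g^\#\rangle\lesssim\langle|g|\rangle$. Cauchy's estimate gives $y|g'(\omega+jy)|\le2g^\#(\omega)$.

*3) Spectral factorization* [14]. A bounded, conjugate symmetric, Hermitian matrix function $X\succeq\eta I$, with $\eta>0$, equals $G^*G$ for a stable filter $G$ with stable inverse.

*4) Localization.* For $0<\ell\le\pi$, the function $\Lambda_\ell(x)=\max\{0,1-|x|/\ell\}$ has nonnegative Fourier coefficients that sum to one. Hence, for every integrable $g$ and every $a$,
$$|\langle\Lambda_\ell(\cdot-a)\,g\rangle|\le s(g).\tag{2}$$

## III. Optimal Zero-Forcing Performance

It is convenient to choose first the shape $\Phi$ of the output noise spectrum, and to deduce the pre-filter from it.

**Lemma 1.** *Let $\Phi$ be an integrable, conjugate symmetric, Hermitian $p\times p$ function, bounded below by a positive multiple of $I$. For $\eta>0$, let $G$ be admissible with $G^*G=F^*\Phi^{-1}F+\eta I$. Then*
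$$\Delta(G)^2\le\sup_{v\in\mathcal V}\langle(Fv)^*\Phi^{-1}Fv\rangle+\eta m,\qquad\|FG^{-1}\|_2^2\le\langle\operatorname{Tr}\Phi\rangle.$$

*Proof.* The first bound follows from $\|v\|_2^2\le m$. For the second, $\Phi^{-1/2}FG^{-1}$ is a contraction at almost every frequency, so $FG^{-1}(FG^{-1})^*\preceq\Phi$. ∎

Lower bounds will come from test signals. A *probe* is a random function $\xi:\mathbb T\to\mathbb C^p$, with bounded realizations, such that $\mathbb E[\xi(\omega)\xi(\omega)^*]\preceq I$ for almost all $\omega$. Let
$$\mathcal N(\xi)=\sum_{i=1}^ms(F_i^*\xi)$$
be the sum of the peak responses of the $m$ matched filters.

**Theorem 1.** *We have $\gamma(F)=\sup\mathbb E\,\mathcal N(\xi)$, where the supremum is over conjugate symmetric probes. Moreover, $e^{opt}$ is the infimum of $e^{ZFE}(G)$ over admissible pre-filters. An arbitrary probe satisfies $\mathbb E\,\mathcal N(\xi)\le\sqrt2\,\gamma(F)$.*

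*Proof.* Denote the supremum by $\beta$. Let $F=HG$ and $\chi=H^*\xi$, so that $\mathbb E\|\chi\|_2^2\le\|H\|_2^2$. If $\chi$ has real coefficients, then
$$\mathcal N(\xi)=\sum_is(G_i^*\chi)=\sup_{v\in\mathcal V}\langle(Gv)^*\chi\rangle\le\Delta(G)\|\chi\|_2 .$$
Hence $\beta\le\gamma(F)$. For a general probe, splitting the coefficients of $\chi$ into real and imaginary parts costs a factor $\sqrt2$.

For the converse we adapt Pietsch's separation argument [15]. Consider the convex cone of finite sums $\sum_l(\mathcal N(\xi_l)^2I-\beta^2\xi_l\xi_l^*)$, where the $\xi_l$ are trigonometric polynomials with real coefficients. Suppose that such a sum is positive definite at all frequencies. Discard the terms with $\mathcal N(\xi_l)=0$, and put
$$S=\sum_l\mathcal N(\xi_l)^2,\qquad\lambda=\max_\omega\lambda_{\max}\Big(\sum_l\xi_l\xi_l^*\Big).$$
Then $S>\beta^2\lambda$. The probe equal to $\xi_l/\sqrt{\lambda q_l}$ with probability $q_l=\mathcal N(\xi_l)^2/S$ has $\mathbb E\,\mathcal N=\sqrt{S/\lambda}>\beta$, a contradiction.

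In the space of continuous Hermitian matrix functions, this cone can therefore be separated from the open cone of positive definite functions. We obtain a positive semidefinite matrix measure $\Sigma$, of total trace one, such that
$$\mathcal N(\xi)^2\le\beta^2\int\xi^*\,d\Sigma\,\xi$$
for all polynomials $\xi$ as above. By averaging, we can take $\Sigma$ conjugate symmetric. Let $\Phi\,d\omega/2\pi$ be its absolutely continuous part.

Given a bounded conjugate symmetric $\xi$, set it to zero on a symmetric null set that carries the singular part of $\Sigma$, and approximate it by polynomials in $L^2(d\omega+\operatorname{Tr}d\Sigma)$. Since $\mathcal N$ is continuous on $L^2(d\omega)$, we get $\mathcal N(\xi)^2\le\beta^2\langle\xi^*\Phi\xi\rangle$.

Now take $v\in\mathcal V$ and $\xi=(\Phi+\eta I)^{-1}Fv$. The number $a=\langle(Fv)^*(\Phi+\eta I)^{-1}Fv\rangle$ satisfies $a\le\mathcal N(\xi)\le\beta\sqrt a$, so $a\le\beta^2$. Lemma 1 gives an admissible $G$ with $e^{ZFE}(G)\le\kappa^2(\beta^2+\eta m)(1+\eta p)$. Let $\eta\to0$. ∎

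In particular, (1) implies $\langle\|F\|_*\rangle\le\gamma(F)$.

## IV. Sensitivity Calculations

### A. Decomposition of a Scalar Filter

Let $f\ne0$ be a stable scalar filter of order at most $n$, and let $Z\subset\mathbb C$ be the set of its zeros and poles in the variable $\zeta$. With the convention $\arg0=0$, define
$$E_f(\omega)=s(f)\Big(1+\sum_{b,b'\in Z}P_{|b'-e^{j\arg b}|}(\omega-\arg b)\Big),\tag{3}$$
and set $E_0=0$. This function is even and bounded, and $\langle E_f\rangle\le(1+2n^2)s(f)$.

The next lemma shows that, up to an error controlled by $E_f$, the filter is a sum of a few truncated Hilbert kernels. A length is called *dyadic* if it is $2\pi$ times an integer power of two.

**Lemma 2.** *There are at most $4n^2$ kernels $K_l=K_{r_l,R_l}(\cdot-a_l)$, with dyadic $r_l<R_l\le1/4$, and nonzero complex numbers $c_l$, such that:*

*(a) $|c_l|\lesssim_ns(f)$ and $|c_l|P_{r_l}(\cdot-a_l)\lesssim_nE_f$;*

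*(b) $|f-\sum_lc_lK_l|\lesssim_nE_f$ on $\mathbb T$;*

*(c) for real $x$ and complex $w$ with moduli in $[r_l/2,4R_l]$,*
$$|f(a_l+x)-c_l/x|\lesssim_nE_f(a_l+x),\qquad|f'(a_l+w)|\gtrsim|c_l|/|w|^2 .$$

*Proof.* Write $s=s(f)$, $L=100n$ and $d=d(\omega)=\min\{1,\operatorname{dist}(e^{j\omega},Z)\}$. There are at most $2n$ zeros and poles, counted with multiplicity. If $d>0$, then $|f'/f|\le4n/d$ within distance $\ell=d/(20n)$ of $\omega$, so $\operatorname{Re}(f/f(\omega))\ge1/2$ there. Hence (2) gives
$$|f(\omega)|\,d(\omega)\lesssim ns.\tag{4}$$

*Step 1: Annuli.* Fix an ordering of $Z$. For a nonempty $Y\subseteq Z$ with first element $b_Y$, put $a_Y=\arg b_Y$, $u_Y=e^{ja_Y}$, and
$$r_Y=\max_{b\in Y}|b-u_Y|,\qquad R_Y=\min\Big\{1,\min_{b\in Z\setminus Y}|b-u_Y|\Big\},$$
$$A_Y=\{\zeta\ne u_Y:\ Lr_Y\le|\zeta-u_Y|\le R_Y/L\}.$$
If $\zeta\in A_Y$, then $Y=\{b\in Z:|b-\zeta|\le3\operatorname{dist}(\zeta,Z)\}$. The annuli are thus disjoint. If $A_Y\neq\emptyset$, then $Y$ is determined by its first element and its cardinality, so at most $4n^2$ annuli are nonempty.

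*Step 2: Points outside the annuli.* We show that $|f(\omega)|\lesssim_nE_f(\omega)$ when $\zeta=e^{j\omega}$ lies in no annulus. If $d=0$, then $f(\omega)=0$ by stability. If $d\ge1/(2L)$, the bound follows from (4).

Otherwise, take $Y=\{b\in Z:|b-\zeta|\le3d\}$. Since $u_Y$ is the point of the unit circle closest to $b_Y$, we have $|u_Y-\zeta|\le6d$. Suppose that no $b'\in Z$ satisfies $|b'-u_Y|\in[d/(2L),2Ld]$. The points of $Y$ are within $9d$ of $u_Y$, hence within $d/(2L)$. One of them is at distance $d$ from $\zeta$, so $|\zeta-u_Y|\in[d/2,2d]$. The other points of $Z$ are then farther than $d$ from $u_Y$, hence farther than $2Ld$. This gives $\zeta\in A_Y$, which was excluded.

Such a point $b'$ therefore exists. The term of (3) indexed by $(b_Y,b')$ shows that $E_f(\omega)\gtrsim s/(Ld)$, and (4) gives the bound.

*Step 3: Points inside an annulus.* On $A_Y$, put $\rho=|\zeta-u_Y|$. For some $c_0\neq0$ and some integer $k$, we can write
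$$f=c_0(\zeta-u_Y)^k\prod_{b\in Y}\Big(1-\frac{b-u_Y}{\zeta-u_Y}\Big)^{\pm1}\prod_{b\in Z\setminus Y}\Big(1-\frac{\zeta-u_Y}{b-u_Y}\Big)^{\pm1},$$
with factors repeated according to multiplicity. Each fraction has modulus at most $1/L$. Therefore
$$f=c_0(\zeta-u_Y)^k(1+e_1),\qquad(\zeta-u_Y)\frac{df/d\zeta}{f}=k+e_2,\tag{5}$$
where $|e_1|,|e_2|\le1/2$ and $|e_1|\lesssim n(r_Y/\rho+\rho/R_Y)$.

Every radius $\rho$ of $A_Y$ occurs at a point of the unit circle, and $d\ge\rho/2$ at that point. Thus (4) gives $|c_0|\rho^{k+1}\lesssim_ns$ for all these radii. On the part of the unit circle that lies in $A_Y$, definition (3) gives
$$s\,(r_Y/\rho^2+1/R_Y)\lesssim E_f.\tag{6}$$
If $k\ge0$, we bound $c_0$ at the outer radius and obtain $|f|\lesssim_ns/R_Y$. If $k<0$, then $Y$ contains a pole, so $r_Y>0$. For $k\le-2$, we bound $c_0$ at the inner radius and obtain $|f|\lesssim_nsr_Y/\rho^2$. By (6), no kernel is needed in these cases.

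If $k=-1$, set $c=c_0/(ju_Y)$, so that $|c|\lesssim_ns$. Choose dyadic lengths $r\in[4Lr_Y,8Lr_Y)$ and $R\in(R_Y/(16L),R_Y/(8L)]$. We include the term $cK_{r,R}(\cdot-a_Y)$ if $r<R$. In that case, (a) follows from $P_r\le8LP_{r_Y}$. Also, $r/2\le|w|\le4R$ implies $e^{j(a_Y+w)}\in A_Y$, with $\rho\in[|w|/2,2|w|]$. Hence (c) follows from (5), (6) and $1/(e^{jx}-1)=1/(jx)+O(1)$.

The points $e^{j(a_Y+x)}\in A_Y$ not covered by a kernel have $|x|\le r$ or $|x|>R$. There, $|f|\lesssim_ns/\rho\lesssim_ns(r_Y/\rho^2+1/R_Y)$. Since the annuli are disjoint, (b) follows. ∎

### B. Sensitivity in the MISO Case

Let $F=[f_1,\dots,f_m]\ne0$ be a stable multi-input single-output (MISO) filter with entries of order at most $n$. The noise spectrum that we propose is
$$\Phi_F(\omega)=\sup_{y>0}\ y\sum_{i=1}^m|f_i'(\omega+jy)|+\sum_{i=1}^mE_{f_i}(\omega).\tag{7}$$
It is even, bounded, and bounded away from zero. From now on, $l$ indexes the kernels given by Lemma 2 for all the entries together, and $i(l)$ is the input to which kernel $l$ belongs.

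**Lemma 3.** *For all $v\in\mathcal V$, we have $\langle|Fv|^2/\Phi_F\rangle\lesssim_n\langle\Phi_F\rangle$.*

*Proof.* By Lemma 2(b), the function $T=\sum_lv_{i(l)}c_lK_l$ satisfies $|Fv-T|\lesssim_n\Phi_F$. It thus suffices to prove the bound for $T$. We use a stopping-time decomposition of the kind familiar from the theory of tent spaces [16].

*Step 1: Levels.* Consider the dyadic arcs obtained by repeatedly halving $[-\pi,\pi)$, and let $3Q$ be the set of points within distance $|Q|$ of an arc $Q$. Let $\Gamma_l$ be the chain of dyadic arcs $Q\ni a_l$ with $2r_l\le|Q|\le R_l$, and let $Q_l$ be its smallest element. Then
$$K_l=\sum_{Q\in\Gamma_l}K_{|Q|/2,|Q|}(\cdot-a_l).$$
Define
$$\mu(Q)=\sum_{l:\,Q\in\Gamma_l}\frac{|c_l|}{|Q|},\qquad\nu(Q)=\sum_{l:\,Q_l=Q}\frac{|c_l|}{|Q|},\qquad A(Q)=\max_{Q'\supseteq Q}\mu(Q')+\sum_{Q'\supseteq Q}\nu(Q').$$
We claim that
$$A(Q)\lesssim_n\Phi_F(\omega)\quad\text{for all }\omega\in3Q.\tag{8}$$
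Indeed, if $Q\subseteq Q'\in\Gamma_l$ and $y=|Q'|$, then $|\omega-a_l+jy|\in[y,\sqrt5y]$. Lemma 2(c) gives $|c_l|/y\lesssim y|f'_{i(l)}(\omega+jy)|$. Each input has at most $4n^2$ kernels, so $\mu(Q')\lesssim_n\Phi_F(\omega)$. The sum of the $\nu(Q')$ is at most a constant times $\sum_l|c_l|P_{r_l}(\omega-a_l)$, to which Lemma 2(a) applies. This proves (8).

For $k\in\mathbb Z$, let $\mathcal D_k=\{Q:2^{k-1}<A(Q)\le2^k\}$ and $\Omega_k=\bigcup_{Q\in\mathcal D_k}3Q$. Then $T$ is the finite sum of the functions
$$T_k=\sum_lv_{i(l)}c_l\sum_{Q\in\Gamma_l\cap\mathcal D_k}K_{|Q|/2,|Q|}(\cdot-a_l),$$
and $T_k$ vanishes outside $\Omega_k$.

*Step 2: One level.* Fix $k$, and consider only those $l$ with $\Gamma_l\cap\mathcal D_k\ne\emptyset$. Since $A(Q)$ is nondecreasing as $Q$ shrinks, this intersection consists of consecutive arcs of the chain. Let $I_l$ be the half of its smallest arc that contains $a_l$. The inner sum in $T_k$ is then a single kernel $K_{r,R}(\cdot-a_l)$, with $r=|I_l|$ and $R\ge2r$. For $x\in I_l$,
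$$|K_{r,R}(\omega-a_l)-K_{r,R}(\omega-x)|\lesssim P_r(\omega-x)+P_R(\omega-x).$$
To see this, note that both kernels are bounded by $1/r$, which suffices if $|\omega-x|\le3r$. Elsewhere, their difference is $O(r/|\omega-x|^2)$ if both are nonzero. If only one is nonzero, it is $O(1/R)$ and $|\omega-x|\le2R$.

Averaging over $x\in I_l$, we obtain for every $\xi\in L^2(\mathbb T)$
$$|\langle T_k\xi\rangle|\lesssim\langle\psi\,\mathcal C\xi\rangle,\qquad\psi=\sum_l|c_l|\frac{\mathbf 1_{I_l}}{|I_l|}.\tag{9}$$
The event times no longer appear, because $\mathcal C$ contains a supremum over $t$.

We next bound $\psi$. The indices with $Q_l\in\mathcal D_k$ contribute at most $2\sum_{Q\in\mathcal D_k,\,Q\ni x}\nu(Q)\le2^{k+1}$ to $\psi(x)$. For any other index, $I_l$ belongs to $\Gamma_l$ and is a maximal dyadic arc with $A>2^k$. Distinct maximal arcs are disjoint. On such an arc, with parent $Q\in\mathcal D_k$, these indices contribute at most $2\mu(Q)\le2^{k+1}$. Thus $\psi\le2^{k+2}\mathbf 1_{\Omega_k}$. By (9) and Carleson's theorem,
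$$\|T_k\|_2^2\lesssim4^k\langle\mathbf 1_{\Omega_k}\rangle.$$

*Step 3: Summation.* Let $\Psi=\sum_k2^k\mathbf 1_{\Omega_k}$. By (8) and summation of a geometric series, $\Psi\lesssim_n\Phi_F$. The Cauchy–Schwarz inequality gives $|T|^2\le\Psi\sum_k2^{-k}|T_k|^2$. Hence
$$\langle|T|^2/\Phi_F\rangle\lesssim_n\sum_k2^{-k}\|T_k\|_2^2\lesssim\langle\Psi\rangle\lesssim_n\langle\Phi_F\rangle.\qquad∎$$

*Remark 1.* The sensitivity formula in [1, Theorem 5] maximizes each cross term separately, so for $m\ge3$ it is in general only an upper bound. For a static filter whose columns are three unit vectors at angles of $120^\circ$, it gives $\Delta^2=6$, whereas the true value is $4$. We do not use that formula.

## V. Near-Optimal Zero-Forcing Mechanisms

### A. MISO System Approximation

We now show that the spectrum (7) cannot be substantially improved. This also gives an explicit estimate of the optimal error.

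**Theorem 2.** *Let $F=[f_1,\dots,f_m]\neq0$ be a stable MISO filter with entries of order at most $n$, and let*
$$B(F)=\sum_{i=1}^ms(f_i)+\frac1{2\pi}\int_{-\pi}^{\pi}\sup_{y>0}\ y\sum_{i=1}^m|f_i'(\omega+jy)|\,d\omega .$$
*Then $\gamma(F)\lesssim_n\langle\Phi_F\rangle\lesssim_nB(F)\lesssim_n\gamma(F)$.*

*Proof.* The first inequality follows from Lemmas 1 and 3, and the second from $\langle E_f\rangle\le(1+2n^2)s(f)$. For the third, write $\gamma=\gamma(F)$. Theorem 1 with the probe $\xi=1$, together with Lemma 2(a), gives
$$\sum_is(f_i)\le\gamma,\qquad\sum_l|c_l|\lesssim_n\gamma.\tag{10}$$

Next, let $U=\sum_l|c_l|K_l$ and take the probe $\xi=\operatorname{sign}U$. The function
$$\chi_l=(2\Lambda_{2R_l}-\Lambda_{R_l}-2\Lambda_{r_l}+\Lambda_{r_l/2})(\cdot-a_l)$$
takes values in $[0,1]$, equals one on the support of $K_l$, and vanishes unless $r_l/2\le|\omega-a_l|\le2R_l$. With $i=i(l)$, Lemma 2(a) and (c) imply $\langle|\chi_lf_i-c_lK_l|\rangle\lesssim_ns(f_i)$. By (2), $|\langle\chi_l\bar f_i\xi\rangle|\le6s(\bar f_i\xi)$. Theorem 1 and (10) now give
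$$\langle|U|\rangle=\sum_l|c_l|\langle K_l\xi\rangle\lesssim_n\mathcal N(\xi)+\sum_is(f_i)\lesssim\gamma.\tag{11}$$

To pass from $U$ to a maximal function, we replace the kernels by analytic ones. Let $g_{r,R}(w)=(w+jr)^{-1}-(w+jR)^{-1}$. On the real line, $|g_{r,R}-K_{r,R}|\lesssim\varphi_r+\varphi_R$. We also have, for $y>0$,
$$y|g_{r,R}'(x+jy)|\le-\operatorname{Im}g_{r,R}(x+jy)+4\varphi_R(x).\tag{12}$$
Indeed, $-\operatorname{Im}g_{r,R}(x+jy)=\varphi_{y+r}(x)-\varphi_{y+R}(x)\ge-\varphi_R(x)$. If $y\le R$, the left side of (12) is at most $\varphi_{y+r}+\varphi_{y+R}$, and $\varphi_{y+R}\le2\varphi_R$. If $y>R$, it is at most $2Ry/|x+jy|^3\le2\varphi_R(x)$.

Define the bounded, periodic, analytic functions
$$g_l(w)=\sum_{k\in\mathbb Z}g_{r_l,R_l}(w-a_l+2\pi k),\qquad g=\sum_l|c_l|g_l,\qquad h_i=f_i-\sum_{l:\,i(l)=i}c_lg_l .$$
Since $\langle|g_l-K_l|\rangle\lesssim1$, Lemma 2(b), (10) and (11) yield $\langle|g|\rangle+\sum_i\langle|h_i|\rangle\lesssim_n\gamma$. Summing (12) over $k$, and over $l$ with the weights $|c_l|$, we obtain
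$$y\sum_i|f_i'(\omega+jy)|\le g^\#(\omega)+4\sum_l|c_l|P_{R_l}(\omega-a_l)+2\sum_ih_i^\#(\omega).$$
The right side does not depend on $y$. By the maximal theorem in $H^1$ and (10), its mean is $\lesssim_n\gamma$. Together with (10), this gives $B(F)\lesssim_n\gamma$. ∎

*Remark 2.* For one input, $\gamma(f)=\langle|f|\rangle$. Hence $D(F)$ is comparable to $\sum_iB(f_i)$, up to factors polynomial in $n$. The diagonal design thus pays for a sum of suprema over $y$, whereas the optimal design pays only for the supremum of the sum.

### B. MIMO System Approximation

Let $F^{(1)},\dots,F^{(p)}$ be the rows of $F$, which we may assume to be nonzero. We apply (7) to each row.

**Theorem 3.** *Let $F$ be a stable $p\times m$ filter with entries of order at most $n$. Let $\Phi=\operatorname{diag}(\Phi_{F^{(1)}},\dots,\Phi_{F^{(p)}})$, and let $G$ be an admissible pre-filter such that*
$$G^*G=F^*\Phi^{-1}F+\frac{\langle\operatorname{Tr}\Phi\rangle}{m}\,I .$$
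*Then $\Delta(G)^2\lesssim_n\langle\operatorname{Tr}\Phi\rangle$ and, for an absolute constant $C$,*
$$e^{ZFE}(G)\le Cn^Cp\;e^{opt}.$$
*The guarantee also holds when the noise is calibrated to this bound on $\Delta(G)$ in place of its exact value.*

*Proof.* Lemma 3, applied to each row, and Lemma 1 give the sensitivity bound and $\|FG^{-1}\|_2^2\le\langle\operatorname{Tr}\Phi\rangle$. With either calibration, the MSE is therefore $\lesssim_n\kappa^2\langle\operatorname{Tr}\Phi\rangle^2$.

Any factorization $F=H_0G_0$ gives factorizations $F^{(q)}=H_0^{(q)}G_0$, with $\sum_q\|H_0^{(q)}\|_2^2=\|H_0\|_2^2$. Hence $\sum_q\gamma(F^{(q)})^2\le\gamma(F)^2$. By Theorem 2,
$$\langle\operatorname{Tr}\Phi\rangle^2\lesssim_n\Big(\sum_q\gamma(F^{(q)})\Big)^2\le p\,\gamma(F)^2.\qquad∎$$

*Remark 3.* The matrix spectral factorization can be avoided. Let $W$ be the diagonal minimum-phase factor of $\Phi$, obtained from $p$ scalar factorizations. The pre-filter $W^{-1}F$ and the post-filter $W$ satisfy the same bounds. This mechanism simply adds Gaussian noise with spectrum proportional to $\Phi$ to the desired output.

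## VI. Comparison with Diagonal Pre-filters

The following result replaces the factor $m$ of Section II-B by the correct worst-case order.

**Theorem 4.** *Let $n\ge2$, $m\ge1$ and $\bar n=\min\{m,n\}$. Every nonzero stable filter with $m$ inputs, any number of outputs, and columns of order at most $n$ satisfies*
$$e^{diag}\lesssim\bar n\ln^2(2m/\bar n)\;e^{opt}.$$
*Conversely, there is such a filter with one output for which*
$$e^{diag}\gtrsim\bar n\ln^2(2m/\bar n)\;e^{opt}.$$

We prove the two bounds in turn.

### A. Upper Bound

Write $D=D(F)$ and $\gamma=\gamma(F)$. If $m\le n$, the bound follows from $D\le\sqrt m\,\langle\|F\|_*\rangle\le\sqrt m\,\gamma$. Assume now that $m>n$. The argument below uses the dyadic splitting of the Rademacher–Menshov theorem [17].

Consider the curve $F_i/|F_i|$ on the unit sphere of $\mathbb R^{2p}$, for a nonzero column $F_i$. It is defined away from at most $n$ zeros. Its intersections with a hyperplane through the origin are zeros of a real trigonometric polynomial of degree at most $n$. For almost every hyperplane, there are thus at most $2n$ of them. Crofton's formula [18] states that the length of the curve is $\pi$ times the mean number of intersections, so this length is at most $2\pi n$.

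We can therefore cut $\mathbb T$ at no more than $9n$ points, including the zeros, so that each piece of the curve has length at most one. Since $\cos1>1/2$, an arc $I$ that contains no cut point of $F_i$ satisfies
$$|\langle F_i\mathbf 1_I\rangle|\ge\tfrac12\langle|F_i|\mathbf 1_I\rangle.\tag{13}$$

Let $\sigma=\sum_i|F_i|$ and $J=\lceil\log_2(18m/n)\rceil$. For $0\le k\le J$, take nested partitions $\mathcal Q_k$ of $\mathbb T$ into $n2^k$ arcs of equal $\sigma$-mass. Let $X_i$ be the union of the arcs of $\mathcal Q_J$ that contain a cut point of $F_i$. Then $\langle\sigma\mathbf 1_{X_i}\rangle\le9D2^{-J}$.

At each frequency, at most $n$ columns satisfy $|F_i|>\sigma/n$, and the sum of their norms is at most $\sqrt n\,\|F\|_*$. Consequently
$$\sum_i\langle|F_i|\mathbf 1_{X_i}\rangle\le\sqrt n\,\gamma+\frac1n\sum_i\langle\sigma\mathbf 1_{X_i}\rangle\le\sqrt n\,\gamma+D/2.\tag{14}$$

The complement of $X_i$ is the disjoint union of the maximal arcs of $\bigcup_k\mathcal Q_k$ that contain no cut point of $F_i$. At most $9n$ of these belong to each $\mathcal Q_k$: there are only $n$ arcs for $k=0$, and for $k\ge1$ the sibling of such an arc contains a cut point. Let $Y_{ik}$ be their union at level $k$.

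Take the probe $\xi_k=\sum_{I\in\mathcal Q_k}g_I\mathbf 1_I$, where the $g_I$ are independent standard complex Gaussian vectors. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\,s(F_i^*\xi_k)\ge\mathbb E|\langle F_i^*\xi_k\rangle|=\frac{\sqrt\pi}2\Big(\sum_{I\in\mathcal Q_k}|\langle F_i\mathbf 1_I\rangle|^2\Big)^{1/2}\gtrsim\frac{\langle|F_i|\mathbf 1_{Y_{ik}}\rangle}{\sqrt n}.$$
Theorem 1 gives $\sum_i\langle|F_i|\mathbf 1_{Y_{ik}}\rangle\lesssim\sqrt n\,\gamma$ for each $k$. Summing over $k$ and adding (14), we obtain $D\lesssim\sqrt n\,(J+1)\gamma$. ∎

### B. Lower Bound: Banks of Resonators

The extremal filters combine resonators on widely separated time scales. As the scale grows, more events appear to be simultaneous. We need signs that produce cancellation for every such pattern of merging events.

**Lemma 4.** *For every $N$ there is a matrix $h\in\{-1,1\}^{N\times N}$ with the following property. For all $\alpha\in[-1,1]^N$ and all partitions $\mathcal P_1,\dots,\mathcal P_N$ of $[N]$, each refining the next,*
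$$\sum_{k=1}^N\sum_{S\in\mathcal P_k}\Big(\sum_{a\in S}\alpha_ah_{ak}\Big)^2\lesssim N^2.$$

*Proof.* Draw the entries independently and uniformly, and denote the rows by $h_a$. Fix disjoint sets $A,B\subseteq[N]$ with $q$ elements in total, and signs $\alpha_a$ for $a\in B$. Put $x=\sum_{a\in B}\alpha_ah_a$. For $a\in A$, let $Z_a=\max_k|\sum_{l\ge k}h_{al}x_l|/|x|$, with $Z_a=0$ if $x=0$.

Given $x$, the $Z_a$ are independent. The inequalities of Lévy and Hoeffding give $\mathbb P(Z_a>z\mid x)\le4e^{-z^2/2}$, and so $\mathbb E[e^{Z_a^2/4}\mid x]\le5$. With $\lambda=4\ln(60eN/q)$, it follows that
$$\mathbb P\Big(\sum_{a\in A}Z_a^2>\lambda q\Big)\le5^q(60eN/q)^{-q}.$$
There are at most $(3eN/q)^q$ choices of $(A,B,\alpha)$ for each $q$. The union of all these events has probability at most $\sum_{q\ge1}4^{-q}=1/3$. With probability at least $1/2$, the operator norm of $h$ is $O(\sqrt N)$ [19, Sec. 4.4], which implies $|x|\lesssim\sqrt{Nq}$. Some matrix $h$ therefore satisfies, for all these choices,
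$$\sum_{a\in A}\max_k\Big|\sum_{l\ge k}h_{al}x_l\Big|\lesssim q\sqrt{\lambda Nq}\lesssim N^{3/4}q^{5/4}.\tag{15}$$
By convexity, (15) extends to coefficients $\alpha_a\in[-1,1]$.

Let $k(a,a')$ be the first index at which $a$ and $a'$ share a block, or $N+1$ if there is none. The sum in the lemma equals
$$\sum_{a,a'}\alpha_a\alpha_{a'}\sum_{l\ge k(a,a')}h_{al}h_{a'l},$$
and the terms with $a=a'$ contribute at most $N^2$.

Consider a set $S\subseteq[N]$ of size $q\ge2$. Starting from singletons, merge blocks two at a time so as to pass through the restrictions of $\mathcal P_1,\dots,\mathcal P_N$ to $S$ and end with $S$. This gives a binary tree with leaves $S$, in which $k(a,a')$ depends only on the lowest common ancestor of $a$ and $a'$. Descend from the root, always to the larger child, until the current set of leaves $B$ has at most $2q/3$ elements. Then $A=S\setminus B$ also has at most $2q/3$ elements.

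For $a\in A$ and $a'\in B$, the index $k(a,a')$ depends only on $a$. By (15), these pairs contribute $O(N^{3/4}q^{5/4})$. Start with $S=[N]$ and recurse on $A$ and $B$. The sets at depth $d$ are disjoint and have at most $(2/3)^dN$ elements, so their splittings contribute $O((2/3)^{d/4}N^2)$ in total. Summing over $d$ proves the lemma. ∎

*Proof of the lower bound in Theorem 4.* Let $N=\max\{1,\lfloor\bar n/2\rfloor\}$ and $M=\lfloor m/N\rfloor$. We use $NM$ inputs, indexed by $(a,b)\in[N]\times[M]$, and set any remaining entries to zero. With $\rho_b(\tau)=e^{-\tau}\sin(b\tau)\mathbf 1\{\tau\ge0\}$ and $h$ as in Lemma 4, the impulse responses are
$$f_{ab,t}=\sum_{k=1}^Nh_{ak}\,\rho_b(\theta^kt).\tag{16}$$
They are stable and of order at most $2N\le n$. We keep $N$ and $M$ fixed and let $\theta\to0^+$.

*Step 1: The diagonal error.* As $(\vartheta,\omega)\to0$, the frequency response of $t\mapsto\rho_b(\vartheta t)$ is
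$$\frac{e^{-\vartheta+j\omega}\sin b\vartheta}{(1-e^{-\vartheta+j(\omega+b\vartheta)})(1-e^{-\vartheta+j(\omega-b\vartheta)})}=(1+o(1))\frac{b\vartheta}{(\vartheta-j\omega)^2+b^2\vartheta^2}.$$
For $x\in[b,2b]$, only the $k$th term of (16) survives in the limit
$$\theta^k|f_{ab}(\theta^kx)|\longrightarrow\frac b{|(1-jx)^2+b^2|}\ge\frac1{4(1+x-b)}.$$
The $N$ bands $[\theta^kb,2\theta^kb]$ are disjoint for small $\theta$. Fatou's lemma gives $\langle|f_{ab}|\rangle\gtrsim N\ln(1+b)$ for small $\theta$, and hence
$$D(F)\gtrsim N^2M\ln(1+M).\tag{17}$$

*Step 2: One time scale.* For $b\in\mathbb Z$, let $e_b(\tau)=e^{-\tau+jb\tau}\mathbf 1\{\tau\ge0\}$. Since $e^{-|\tau|}=\pi^{-1}\int\varphi_1(x)e^{jx\tau}dx$, a Schwartz function $\xi$ satisfies
$$\sup_{\tau_0}\Big|\int\xi(\tau)e_b(\tau-\tau_0)d\tau\Big|\le\frac1\pi\int\varphi_1(x-b)\,\mathcal S\xi(x)\,dx.$$
We have $\sum_b\varphi_1(x-b)\lesssim1$. By Jensen's inequality and Carleson's theorem, the squares of these suprema therefore sum over $b$ to $O(\|\xi\|_{L^2(\mathbb R)}^2)$.

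Introduce the Hilbert norm $\|V\|_M^2=\int_{\mathbb R}(|V|^2+|\dot V|^2/M^2)$. For $b\in[M]$, both $\rho_b$ and $\dot\rho_b/M$ are combinations of $e_b$ and $e_{-b}$ with bounded coefficients. By duality, for any finite family of coefficients $\beta_{bS}$ and shifts $\tau_S$,
$$\Big\|\sum_{b,S}\beta_{bS}\,\rho_b(\cdot-\tau_S)\Big\|_M^2\lesssim\sum_b\Big(\sum_S|\beta_{bS}|\Big)^2.\tag{18}$$

*Step 3: All time scales.* Let $v\in\mathcal V$ have amplitudes $\alpha_{ab}$ and times $t_{ab}$. Then $(Fv)_t=\sum_kV_k(\theta^kt)$, where
$$V_k(\tau)=\sum_{a,b}\alpha_{ab}h_{ak}\,\rho_b(\tau-\theta^kt_{ab}).$$
For $1\le k\le N+1$, join two inputs when their event times differ by at most $\theta^{1/2-k}$, and let $\mathcal P_k$ be the partition into connected components. Each partition refines the next. In a block $S\in\mathcal P_k$, the shifts $\theta^kt_{ab}$ lie within $m\sqrt\theta$ of a common value $\tau_{kS}$. In different blocks of $\mathcal P_{k+1}$, they differ by more than $\theta^{-1/2}$.

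The inner product of two shifted functions $\rho_b$ and $\rho_{b'}$ is a uniformly continuous function of the relative shift that vanishes at infinity. Setting $\beta_{kbS}=\sum_{a:(a,b)\in S}\alpha_{ab}h_{ak}$ and expanding the square, we get, uniformly in $v$,
$$\|V_k\|_M^2=\sum_{S'\in\mathcal P_{k+1}}\Big\|\sum_b\sum_{S\in\mathcal P_k,\,S\subseteq S'}\beta_{kbS}\,\rho_b(\cdot-\tau_{kS})\Big\|_M^2+o(1).$$
Apply (18) to each $S'$, expand the squares on its right side, and sum over $k$. For fixed $b$, the terms $\beta_{kbS}^2$ contribute $O(N^2)$ by Lemma 4. The products $|\beta_{kbS_1}\beta_{kbS_2}|$ with $S_1\neq S_2$ contribute at most $N^2$, because each pair of inputs $(a,b),(a',b)$ merges at no more than one value of $k$. Thus, for small $\theta$ and all $v\in\mathcal V$,
$$\sum_k\|V_k\|_M^2\lesssim MN^2.\tag{19}$$

*Step 4: The optimal error.* Define $\Phi=\sum_{k=1}^N\Phi_k$, where
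$$1/\Phi_k(\omega)=M\theta^k+|1-e^{j\omega}|^2/(M\theta^k).$$
Then $\langle\Phi_k\rangle=(4+M^2\theta^{2k})^{-1/2}\le1/2$. Applying the Cauchy–Schwarz inequality on each sampling interval gives
$$\vartheta\sum_t|V(\vartheta t)|^2\le2\int|V|^2+2\vartheta^2\int|\dot V|^2,\qquad\sum_t|V(\vartheta t)-V(\vartheta t-\vartheta)|^2\le\vartheta\int|\dot V|^2 .$$
Let $\tilde V_k$ be the sampled signal $t\mapsto V_k(\theta^kt)$. If $M\theta\le1$, these bounds and Parseval's identity give $\langle|\tilde V_k|^2/\Phi_k\rangle\le3M\|V_k\|_M^2$. Moreover, $|Fv|^2/\Phi\le\sum_k|\tilde V_k|^2/\Phi_k$. Lemma 1 and (19) therefore yield $\gamma(F)^2\lesssim N^3M^2$. Together with (17),
$$\frac{e^{diag}}{e^{opt}}\gtrsim N\ln^2(1+M)\gtrsim\bar n\ln^2(2m/\bar n).\qquad∎$$

**Example 1.** Take $N=1$. The filter then sums the outputs of $m$ second-order resonators, with impulse responses $e^{-\theta t}\sin(b\theta t)$ for $b\in[m]$. Since $n=2$ and $p=1$, the mechanism of Theorem 3 is optimal up to an absolute constant. For small $\theta$, its MSE is smaller than that of every diagonal pre-filter by a factor of order $\ln^2m$. By Theorem 4, no filter with second-order columns allows a gain of larger order.

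## VII. Conclusion

For rational filters of bounded order with a bounded number of outputs, the noise spectrum (7) gives a causal mechanism whose error is within a constant factor of the best LTI Gaussian factorization, whatever the number of sensors. Processing the sensors separately loses a factor of order $n\ln^2(2m/n)$ in the worst case, for $2\le n\le m$.

The constants have not been optimized and include the constant of Carleson's theorem, so the gain over the diagonal design is established only asymptotically. For a given filter, one can use the better of the two mechanisms. It remains open whether an explicit design can remove the factor $p$ from Theorem 3.

## References

[1] J. Le Ny, "Privacy-preserving filtering for event streams," arXiv:1407.5553.

[2] J. Le Ny and M. Mohammady, "Differentially private MIMO filtering for event streams," *IEEE Trans. Automatic Control*, vol. 63, no. 1, 2018.

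[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conference*, 2006.

[4] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automatic Control*, vol. 59, no. 2, 2014.

[5] N. Fawaz, S. Muthukrishnan, and A. Nikolov, "Nearly optimal private convolution," arXiv:1301.6447.

[6] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," arXiv:1911.08339.

[7] C. A. Choquette-Choo, H. B. McMahan, K. Rush, and A. Thakurta, "Multi-epoch matrix factorization mechanisms for private machine learning," arXiv:2211.06530.

[8] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[9] K. H. Degue and J. Le Ny, "A two-stage architecture for differentially private Kalman filtering and LQG control," arXiv:1707.08919.

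[10] M. Jadidi, J. Le Ny, and S. Gao, "Optimized FIR-Kalman architecture for differentially private event stream filtering," Les Cahiers du GERAD G-2026-31, 2026.

[11] L. Carleson, "On convergence and growth of partial sums of Fourier series," *Acta Math.*, vol. 116, 1966.

[12] L. Grafakos, *Modern Fourier Analysis*, 3rd ed. Springer, 2014.

[13] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[14] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[15] A. Pietsch, "Absolut $p$-summierende Abbildungen in normierten Räumen," *Studia Math.*, vol. 28, 1967.

[16] R. R. Coifman, Y. Meyer, and E. M. Stein, "Some new function spaces and their applications to harmonic analysis," *J. Funct. Anal.*, vol. 62, 1985.

[17] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[18] A. Edelman and E. Kostlan, "How many zeros of a random polynomial are real?" *Bull. Amer. Math. Soc.*, vol. 32, 1995.

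[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
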